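# Online Convex Optimization with Sparse and Low-Rank Updates: Near-Optimal Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which consecutive decisions may differ in at most $k$ of their $n$ coordinates or, for $n\times n$ matrices, by a matrix of rank at most $k$. Existing regret bounds for online coordinate methods grow polynomially with $n/k$ and need a product domain, which leaves the minimax regret open. For unconstrained decisions, we determine it up to a factor $O(\ln^2(2n/k))$, for *every* bounded comparator set containing the starting point and *every* horizon $T$. The upper bound comes from a deterministic algorithm with regret $\tilde O((D+\|u\|_1/\sqrt k)\sqrt T)$ against all comparators $u$ of Euclidean norm at most $D$. Thus one coordinate change, or one rank-one update, per round gives $O(\sqrt T\ln n)$ regret against the $\ell_1$ ball or the nuclear-norm ball. The main idea is to run *blocked error compensation on the square root of the decision*, where the error no longer depends on the compression ratio $k/n$. We also consider decisions that must stay in a convex body with condition number at most $\kappa$. For $k<n/2$ and $T\ge\kappa n/k$, the worst-case regret is then $\Theta(\sqrt{\kappa nT/k})$ for convex losses and $\Theta(\frac{\kappa n}{k}\ln(2+\frac{kT}{\kappa n}))$ for strongly convex losses.

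## 1 Introduction

In online convex optimization (OCO), a learner may rewrite its whole decision after every round (Zinkevich, 2003). This is not always possible. A deployed model may accept only a sparse patch or a low-rank adapter (Hu et al., 2022), and a controller may be able to adjust only a few settings at a time.

We model this by the following game. Decisions are vectors in $\mathbb R^n$ or matrices in $\mathbb R^{n\times n}$. Let $\mathcal A_k$ be the set of $k$-sparse vectors or of matrices of rank at most $k$, where $1\le k\le n$. The learner starts at $x_0=0$. In round $t\in[T]$ it picks $x_t$ subject to

$$x_t-x_{t-1}\in\mathcal A_k, \tag{1}$$

and the adversary then reveals a convex loss $f_t$. The regret against a comparator $u$ is

$$R_T(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u),$$

and we write $R_T(\mathcal U)=\sup_{u\in\mathcal U}R_T(u)$ for a comparator set $\mathcal U$.

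Online coordinate descent satisfies (1), but its known bounds are polynomial in $n/k$ and assume that the domain is a product of coordinate blocks (Wang & Banerjee, 2014; Lin et al., 2022). Another option is to view (1) as compression with ratio $\omega=k/n$. Compression multiplies the regret of distributed OCO by $\omega^{-1/2}$, and this is optimal for worst-case compressors (Yang et al., 2026a). For $k=1$, both routes give nothing until $T$ exceeds the dimension. This raises the question: *what is the minimax regret under sparse or low-rank updates, and when must it depend on the dimension?*

**Table 1.** Regret for $1$-Lipschitz convex losses. Online Frank–Wolfe adds one coordinate or rank-one matrix per round. It also rescales its iterate and stays feasible, so its model differs from (1).

| Source | Comparator set | Regret |
|---|---|---|
| Wang & Banerjee (2014); Lin et al. (2022) | product sets of vectors | $\mathrm{poly}(n/k)\sqrt T$ |
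| Online Frank–Wolfe (Hazan & Kale, 2012) | $\ell_1$ or nuclear unit ball | $O(T^{3/4})$ |
| **Theorem 1**, $k=1$ | $\ell_1$ or nuclear unit ball | $O(\sqrt T\ln n)$ |
| **Theorem 2** | any $\mathcal U\ni0$ | $O(\Psi(\mathcal U)\sqrt T\ln^2(2n/k))$ |
| **Lower bound** (Theorem 3) | any $\mathcal U\ni0$ | $\Omega(\Psi(\mathcal U)\sqrt T)$ |

**Results.** The answer depends on how well the comparators can be approximated by a few updates. Define

$$\Psi(\mathcal U)=\sup_{u\in\mathcal U}\ \max_{s\in[T]}\ \sqrt s\cdot\operatorname{dist}\big(u,\mathcal A_{(s-1)k}\big). \tag{2}$$

For $G$-Lipschitz losses and unconstrained decisions, we prove that the minimax regret is $G\Psi(\mathcal U)\sqrt T$ up to a factor $O(\ln^2(2n/k))$. The upper bound is deterministic and holds against adaptive adversaries. The lower bound holds for randomized learners against oblivious adversaries.

We then require every decision to lie in a convex body $\mathcal X$. This costs more, and Table 2 gives the worst-case cost up to constants. For vectors and convex losses, the same rate holds when the learner observes only $k$ partial derivatives per round.

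**Table 2.** Regret with feasible decisions. Here $\Lambda=\kappa n/k\le T$, and $\kappa$ is at most the ratio of the diameter to the inradius (Section 4).

| Losses | Upper bound (Theorem 5) | Lower bound (Theorem 6) |
|---|---|---|
| Convex | $O(\sqrt{\Lambda T})$ | $\Omega(\sqrt{\Lambda T})$ |
| Strongly convex | $O(\Lambda\ln(2+T/\Lambda))$ | $\Omega(\Lambda\ln(2+T/\Lambda))$ |

**Techniques.** We build on the framework that Yang et al. (2026a) designed for networks of learners. They keep a replica of each decision, correct it by repeatedly compressing a residual, and spread the correction over a block of rounds. Their lower bound turns compression into a delay. We use this plan with a single learner, who plays the replica.

Three new steps are needed. First, we bound the error of the replica without using the compression ratio. This bound becomes useful once we compress the *square root* of a multiplicative-weights iterate. Second, we schedule the correction within a block so that every intermediate decision is feasible. Third, our learner receives its feedback immediately, so the delay in the lower bound has to be created by the losses. We create it with a penalty that vanishes on a line along which no sparse move is possible.

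**Notation.** Let $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ be the sorted absolute entries of a vector, or the singular values of a matrix. Put $\|x\|_1=\sum_i\sigma_i(x)$ and $\|x\|_\infty=\sigma_1(x)$. For matrices these are the nuclear and operator norms. The Euclidean or Frobenius norm is $\|x\|$, and distances refer to it. Note that $\mathcal A_0=\{0\}$ and $\mathcal A_j+\mathcal A_k\subseteq\mathcal A_{j+k}$.

## 2 Related Work

### 2.1 Online Learning with Restricted Updates

Wang & Banerjee (2014) and Dang & Lan (2015) analyze randomized block methods for online and stochastic problems. Lin et al. (2022) study online coordinate descent with random and deterministic selection rules. These methods aim at cheap iterations, whereas (1) restricts only how the decision changes.

Online Frank–Wolfe has regret $O(T^{3/4})$ (Hazan & Kale, 2012). Weibel et al. (2026) show that this is optimal for methods with one linear minimization per round. Their bound concerns oracle access to the domain and does not apply to (1). Switching-constrained OCO (Chen et al., 2020; Sherman & Koren, 2021) limits how often the learner moves but allows each move to be arbitrary. We know of no earlier matching bounds for (1).

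### 2.2 Error Compensation

Error feedback goes back to Seide et al. (2014), and Stich et al. (2018) analyzed it for sparsification. Replicas updated by compressed differences appear in Koloskova et al. (2019) and Gruntkowska et al. (2023). Repeated compression of a residual is due to Huang et al. (2022). Yang et al. (2026a) combined these tools with blocking, and Yang et al. (2026b,c) obtained optimal or nearly optimal rates for servers and networks. These analyses use the contraction $\|x-\mathcal C(x)\|^2\le(1-\omega)\|x\|^2$.

Our Lemma 1 is closer in spirit to the greedy zeroing game of Dietz & Sleator (1987) and to lazy updates in interior-point methods (Cohen et al., 2019). Our base learner uses known parts: exponentiated gradient (Kivinen & Warmuth, 1997; Tsuda et al., 2005), interpolation with gradient descent (Ghai et al., 2020), and $\ell_1$-regularized dual averaging (Xiao, 2010). Amid & Warmuth (2020) use the square-root parametrization to relate multiplicative updates to gradient descent.

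## 3 Main Results

In this section the decisions are subject only to (1). We give the preliminaries, the algorithm and the lower bound in turn. All proofs are in the appendices.

### 3.1 Preliminaries

**Assumption 1 (Convexity and bounded gradients).** Each $f_t$ is convex and $G$-Lipschitz on the decision set. The learner observes $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le G$.

**Definition 1 (Top-$k$ compressor).** $\mathcal C_k(x)$ keeps the $k$ largest entries, or singular values, of $x$. For a symmetric matrix it keeps $k$ eigenvalues of largest modulus. Diagonal matrices are kept diagonal.

We have $\|x-\mathcal C_k(x)\|=\operatorname{dist}(x,\mathcal A_k)$. If $x\in\mathcal A_{2k}$, then $x-\mathcal C_k(x)\in\mathcal A_k$.

To treat both cases together, we embed decisions isometrically into symmetric $2n\times2n$ matrices:

$$Jx=\tfrac1{\sqrt2}\operatorname{diag}(x,-x)\ \ \text{for vectors},\qquad Jx=\tfrac1{\sqrt2}\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}\ \ \text{for matrices}.$$

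The adjoint $J^*$ does not increase $\|\cdot\|$, and $J^*I=0$. For matrices, $J^*Y$ is $\sqrt2$ times the upper right block of $Y$, so its rank is at most that of $Y$. For vectors, every matrix below is diagonal, and $J^*$ maps a diagonal matrix of rank $j$ into $\mathcal A_j$. Scalar functions act on symmetric matrices through their eigenvalues.

### 3.2 Our Algorithm

**Motivation.** Suppose the learner follows gradient descent through a top-$k$ replica. The contraction inequality bounds the lag by $O(n/k)$ gradient steps, which gives regret $O(\sqrt{nT/k})$. To do better, we need an error bound that does not involve $n$ and a target to which it applies.

**Error compensation without a compression ratio.** If the target moves slowly in $\|\cdot\|_1$, then the replica is close to it in $\|\cdot\|_\infty$ on average. A small dense drift is also allowed.

**Lemma 1.** *Let $S_1,\dots,S_B$ be symmetric $2n\times 2n$ matrices with $S_b-S_{b-1}=P_b+Q_b$. Set $\hat S_1=S_1$, $\hat S_b=\hat S_{b-1}+\mathcal C_k(S_b-\hat S_{b-1})$ and $E_b=S_b-\hat S_b$. Then both $\max_b\|E_b\|$ and $(k\sum_b\|E_b\|_\infty^2)^{1/2}$ are at most*

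$$2\Big(\frac1k\sum_{b\ge2}\|P_b\|_1^2\Big)^{1/2}+2\sum_{b\ge2}\|Q_b\|.$$

**Square-root coordinates.** Gradients and regret are measured in the Euclidean norm, so both norms in Lemma 1 have to be converted. Done directly, each conversion costs a factor $\sqrt n$. The square root of a multiplicative update avoids both costs. For $H>0$, let

$$\phi(\theta)=\begin{cases}He^\theta,&\theta\le0,\\ H(1+\theta+\theta^2/2),&\theta>0,\end{cases}\qquad h=\sqrt{\phi'}.$$

Then $\phi''$ is nondecreasing, $0<\phi''\le\min\{H,\phi'\}$, and $0<h'\le h/2$.

**Lemma 2.** *For symmetric $\Theta,\Theta'$, we have $\|\phi'(\Theta')-\phi'(\Theta)\|\le H\|\Theta'-\Theta\|$ and*

$$\|h(\Theta')-h(\Theta)\|_1\le\tfrac12\big(\|h(\Theta')\|+\|h(\Theta)\|\big)\,\|\Theta'-\Theta\|.$$

This is the first conversion. The second comes from squaring:

$$\|(S-E)^2-S^2\|\le\|E\|_\infty\,(2\|S\|+\|E\|). \tag{3}$$

In both, the factor $\sqrt n$ is replaced by the size of $S=h(\Theta)$, where $\|S\|^2=\operatorname{tr}\phi'(\Theta)$. We pay for this trace by lowering $\Theta$ slightly in each block.

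**Overall algorithm.** A rank-$k$ change of $\hat S$ changes $\hat S^2$ by a matrix of rank at most $2k$. We therefore use blocks of two rounds and release half of the change in each. If $T$ is odd, we append a zero loss.

> **Algorithm 1: Square-Root Error Compensation**
>
> **Input:** a scale $D>0$. Set $B=\lceil T/2\rceil$, $\eta=\frac1{16}\sqrt{k/B}$, $H=D/\sqrt k$, $\ell=\ln(2n/k)$ and $w_0=0$.
>
> **For** block $b=1,\dots,B$:
> 1. Set $\Theta_b=-(\ell+b/B)I-\eta\sum_{a<b}Jz_a$ and $S_b=h(\Theta_b)$.
> 2. Set $\hat S_1=S_1$, or $\hat S_b=\hat S_{b-1}+\mathcal C_k(S_b-\hat S_{b-1})$ if $b\ge2$.
> 3. Set $w_b=J^*(\hat S_b^2)$.
> 4. Play $x_{2b-1}=w_{b-1}+\mathcal C_k(w_b-w_{b-1})$, and then $x_{2b}=w_b$.
> 5. Set $z_b=(g_{2b-1}+g_{2b})/(2G)$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies (1). For all $u$ simultaneously,*

$$R_T(u)\le46\,G\sqrt T\left(D+\frac{\|u\|^2}{D}+\frac{\|u\|_1}{\sqrt k}\Big(1+\ln\frac{2n}k\Big)\right).$$

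**Theorem 2.** *Let $\mathcal U$ be bounded with $\Psi(\mathcal U)>0$. Under Assumption 1, Algorithm 1 with $D=\Psi(\mathcal U)$ ensures*

$$R_T(\mathcal U)=O\big(G\,\Psi(\mathcal U)\sqrt T\,\ln^2(2n/k)\big).$$

**Remark.** If $\|u\|\le D$ and $u$ has sparsity or rank $m\ge k$, then $\|u\|_1\le\sqrt m D$. The regret is then $\tilde O(GD\sqrt{mT/k})$, and the algorithm does not need to know $m$. The complexity of the comparator takes the place of the dimension.

**Additional discussion.** Algorithm 1 limits the changes to the decision but does not save computation. It uses full gradients and, for matrices, $O(1)$ spectral decompositions per block. Its decisions may also leave $\mathcal U$. Proposition 4 shows that this freedom is necessary.

### 3.3 Lower Bounds

Consider a line whose direction is spread over many coordinates. Within a short window, the learner cannot move along the line without also moving away from it. If leaving the line is penalized, a quick reaction gains nothing, and the learner might as well use an old decision. The next lemma makes this precise.

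**Lemma 3 (Induced delay).** *Let $W,q\ge1$ be integers, $\psi$ a linear functional and $p$ a seminorm, with $|\psi(\Delta)|\le p(\Delta)$ for all $\Delta\in\mathcal A_{Wk}$. Divide $[T]$ into consecutive epochs of length $qW$, the last possibly shorter. For $t\in[T]$, let $t^-$ be the largest integer that precedes the epoch of $t$ and is congruent to $t$ modulo $W$. Put $x_t=0$ for $t\le0$. Every sequence satisfying (1) obeys*

$$\sum_{t=1}^T|\psi(x_t)-\psi(x_{t^-})|\le4q\sum_{t=1}^Tp(x_t).$$

**Theorem 3.** *Let $\mathcal U$ be bounded with $0\in\mathcal U$. For every randomized algorithm satisfying (1), the supremum of $\mathbb E\,R_T(\mathcal U)$ over fixed loss sequences satisfying Assumption 1 is at least*

$$\tfrac1{40}\,G\,\Psi(\mathcal U)\sqrt T.$$

**Remark.** Theorems 2 and 3 match up to $O(\ln^2(2n/k))$ for every such $\mathcal U$ and all $k$ and $T$. For the unit ball of $\|\cdot\|_1$, we have $\Psi=1$, because $\operatorname{dist}(u,\mathcal A_j)\le\|u\|_1/\sqrt{j+1}$. For the Euclidean unit ball, a comparator with equal $\sigma_i$ gives $\Psi=\Theta(\sqrt{\min\{T,n/k\}})$.

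## 4 Extension to the Constrained Setting

We now require $x_t\in\mathcal X$ in every round and compete with $\mathcal U=\mathcal X$. The rate of Theorem 1 then becomes unattainable.

**Proposition 4.** *Let $k=1$ and let $\mathcal X$ be the unit $\ell_1$ ball of $\mathbb R^n$, where $T$ is large and $n>16\lceil T^{2/3}\rceil$. Every randomized algorithm satisfying (1) and $x_t\in\mathcal X$ has expected regret $\Omega(T^{2/3})$ on some fixed sequence of $1$-Lipschitz convex losses.*

**Assumption 2 (Domain).** $\mathcal X$ is compact and convex, has diameter $D$, and contains the ball of radius $r>0$ around $0$.

Let $\|\cdot\|_{\mathcal X}$ be the norm with unit ball $\mathcal X\cap(-\mathcal X)$. Let $\xi$ be uniform on $\{\pm1\}^n$. Define

$$\rho=\frac{\sqrt n}{\mathbb E\|\xi\|_{\mathcal X}}\ \ \text{for vectors},\qquad \rho=r\ \ \text{for matrices},\qquad \kappa=\frac D\rho.$$

We always have $2\le\kappa\le D/r$. For vectors, $\kappa$ can be much smaller than $D/r$. It equals $2$ for both the ball and the cube. For a polytope with $m$ facets, the sub-Gaussian maximal inequality gives $\kappa\le(D/r)\sqrt{2\ln(2m)/n}$.

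### 4.1 Full Gradient Feedback

A partly applied update can leave $\mathcal X$ even when both of its endpoints are feasible. The following schedule keeps it close to the segment between them. Let $L=\lceil2n/k\rceil$.

**Lemma 4 (Schedule).** *For every $\Delta$, there are points $0=d_0,d_1,\dots,d_L=\Delta$ and numbers $\theta_i\in[0,1]$ with*

$$d_i-d_{i-1}\in\mathcal A_k,\qquad\|\Delta-d_i\|\le\|\Delta\|,\qquad\|d_i-\theta_i\Delta\|_{\mathcal X}\le64\|\Delta\|/\rho.$$

For vectors, the construction uses randomly shifted grids, as in Kalai & Vempala (2005), and succeeds with probability at least $1/2$. A membership oracle therefore finds a feasible schedule in at most two trials on average. We absorb the remaining deviation by shrinking the domain, as in Flaxman et al. (2005).

> **Algorithm 2: Feasible Blocked Descent**
>
> **Input:** step sizes $\eta_b$ and nonincreasing margins $\varepsilon_b\in(0,1]$. Set $y_1=w_0=0$.
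>
> **For** block $b=1,\dots,\lceil T/L\rceil$:
> 1. Set $w_b=(1-\varepsilon_b)y_b$ and apply Lemma 4 to $\Delta=w_b-w_{b-1}$.
> 2. Play $w_{b-1}+d_1,\dots,w_{b-1}+d_L$, and let $z_b$ be the sum of the observed gradients.
> 3. Let $y_{b+1}$ be the Euclidean projection of $y_b-\eta_bz_b$ onto $\mathcal X$.

**Theorem 5.** *Let $\Lambda=\kappa n/k$. Under Assumptions 1 and 2, Algorithm 2 satisfies (1) and $x_t\in\mathcal X$ with either tuning below.*

*(a) With $\eta_b=D/(64G\sqrt{\kappa LT})$ and $\varepsilon_b=\min\{1,\sqrt{\kappa L/T}\}$,*

$$R_T(\mathcal X)=O\big(GD\min\{T,\sqrt{\Lambda T}\}\big).$$

*(b) Suppose the losses are $\mu$-strongly convex. With $\eta_b=1/(\mu Lb)$, $\varepsilon_b=\min\{1,b_0/b\}$ and $b_0=\lceil256G/(\mu\rho)\rceil$,*

$$R_T(\mathcal X)=O\big(G^2\mu^{-1}\Lambda\ln(2+T/\Lambda)\big).$$

**Theorem 6.** *Let $k<n/2$, $\kappa_0\ge15$ and $\Lambda=\kappa_0n/k$. For both vectors and matrices, there is a domain with $2\le D\le3$ and $\kappa\le D/r\le\kappa_0$ on which the following holds. For every randomized algorithm satisfying (1) and $x_t\in\mathcal X$:*

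*(a) some fixed sequence of affine losses with $G=\sqrt2$ gives $\mathbb E\,R_T(\mathcal X)\ge\frac1{22}\min\{T,\sqrt{\Lambda T}\}$;*

*(b) if $T\ge\Lambda$, some fixed sequence of $1$-strongly convex losses with $G=6$ gives $\mathbb E\,R_T(\mathcal X)\ge\frac{\Lambda}{720}\ln(30T/\Lambda)$.*

**Remark.** Theorem 5 is therefore optimal in $T$, $n$, $k$ and $\kappa$ together, over domains with a given bound on $\kappa$. By Theorem 3, part (a) is also optimal on the Euclidean ball and on the cube individually.

### 4.2 Partial Gradient Feedback

Suppose the decisions are vectors, and the learner sees only $k$ coordinates of $g_t$ of its own choosing. We change Algorithm 2 in two ways.

1. Replace $g_t$ by $n/k$ times its restriction to a fresh, uniformly random set of $k$ coordinates.
2. Since $z_b$ may now be large, limit the speed. Starting from $a_0=0$, obtain $a_b$ by moving from $a_{b-1}$ towards $y_b$ by the distance $\min\{\nu,\|y_b-a_{b-1}\|\}$. Use $w_b=(1-\varepsilon)a_b$.

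**Theorem 7.** *Let $T\ge\kappa L$, $\eta=D/(256G\sqrt{\kappa LT})$, $\nu=4\eta LG$ and $\varepsilon=\sqrt{\kappa L/T}$. Under Assumptions 1 and 2, the modified algorithm satisfies (1) and $x_t\in\mathcal X$. On every fixed loss sequence,*

$$\mathbb E\,R_T(\mathcal X)=O\big(GD\sqrt{\kappa nT/k}\big).$$

**Remark.** This method reads $k$ partial derivatives and writes $k$ coordinates per round on an arbitrary convex body. Theorem 6(a) shows that full gradients would not improve its worst-case rate.

## 5 Conclusion

With unconstrained decisions, the minimax regret under sparse or low-rank updates is $G\Psi(\mathcal U)\sqrt T$ up to logarithmic factors. Blocked error compensation attains this rate when it is applied in square-root coordinates. With feasible decisions, the worst-case cost of the restriction is that of a delay of $\kappa n/k$ rounds. Two questions remain open: closing the $\ln^2(2n/k)$ gap, and determining the constrained regret of each individual body.

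## Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 1

**The updates satisfy (1).** The matrix $S_1$ is a multiple of $I$, so $w_1=0$. For $b\ge2$, let $C=\hat S_b-\hat S_{b-1}$. Then $\hat S_b^2-\hat S_{b-1}^2=\hat S_bC+C\hat S_{b-1}$ has rank at most $2k$. Hence $w_b-w_{b-1}\in\mathcal A_{2k}$, and both moves in Step 4 lie in $\mathcal A_k$.

Define

$$Y_b=\phi'(\Theta_b)=S_b^2,\qquad y_b=J^*Y_b,\qquad Z=\frac1B\sum_{b=1}^B\operatorname{tr}Y_b=\frac1B\sum_{b=1}^B\|S_b\|^2.$$

By convexity,

$$\frac{R_T(u)}G\le2\sum_{b=1}^B\langle z_b,y_b-u\rangle+\sum_{t=1}^{2B}\|x_t-y_{\lceil t/2\rceil}\|. \tag{4}$$

We show that the first sum contains a negative multiple of $Z$, which cancels the $Z$ terms in the second.

**Regret of the target.** Let $\Phi(\Theta)=\operatorname{tr}\phi(\Theta)$. Its gradient is $\phi'(\Theta)$, which is $H$-Lipschitz by Lemma 2. Put $\tilde\Theta_1=-\ell I$ and $\tilde\Theta_{b+1}=\Theta_b-\eta Jz_b$. Then $\tilde\Theta_b=\Theta_b+I/B$ for $b\le B$.

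Convexity of $\phi$ gives $\Phi(\Theta_b)\le\Phi(\tilde\Theta_b)-\operatorname{tr}Y_b/B$. Since $\|z_b\|\le1$, smoothness then gives

$$\Phi(\tilde\Theta_{b+1})\le\Phi(\tilde\Theta_b)-\frac{\operatorname{tr}Y_b}B-\eta\langle z_b,y_b\rangle+\frac{H\eta^2}2. \tag{5}$$

The initial value is $\Phi(\tilde\Theta_1)=2nHe^{-\ell}=Hk$.

To bound the final value, let $U=Ju+|Ju|\succeq0$. The eigenvalues of $Ju$ are $\pm\sigma_i(u)/\sqrt2$, and $J^*|Ju|=0$. Therefore

$$J^*U=u,\qquad\operatorname{tr}U=\sqrt2\|u\|_1,\qquad\|U\|^2=2\|u\|^2.$$

Write $\Theta_+$ for the positive part of $\Theta$. Since $\phi(\theta)\ge H\theta_+^2/2$, every symmetric $\Theta$ satisfies

$$\langle U,\Theta\rangle\le\langle U,\Theta_+\rangle\le\frac{\|U\|^2}{2H}+\Phi(\Theta).$$

Apply this to $\tilde\Theta_{B+1}=-(\ell+1)I-\eta\sum_bJz_b$ and sum (5) over $b$. We obtain

$$\sum_b\langle z_b,y_b-u\rangle\le\frac1\eta\Big(Hk+\sqrt2(\ell+1)\|u\|_1+\frac{\|u\|^2}H-Z\Big)+\frac{\eta HB}2. \tag{6}$$

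**Error of the replica.** For $b\ge2$, let $\Theta_b^\circ=\Theta_{b-1}-I/B$, so that $\|\Theta_b-\Theta_b^\circ\|\le\eta$. Split $S_b-S_{b-1}$ into

$$P_b=h(\Theta_b)-h(\Theta_b^\circ),\qquad Q_b=h(\Theta_b^\circ)-h(\Theta_{b-1}).$$

The function $h$ is positive and increasing, so $\|h(\Theta_b^\circ)\|\le\|S_{b-1}\|$. Lemma 2 and the bound $h'\le h/2$ give

$$\|P_b\|_1\le\frac\eta2\big(\|S_b\|+\|S_{b-1}\|\big),\qquad\|Q_b\|\le\frac{\|S_{b-1}\|}{2B}.$$

Thus $\sum_b\|P_b\|_1^2\le\eta^2BZ=kZ/256$, and $2\sum_b\|Q_b\|\le\sqrt Z$. The bound in Lemma 1 is therefore at most $\frac98\sqrt Z$.

Let $e_b=\|w_b-y_b\|$. By (3) and Cauchy–Schwarz,

$$\sum_be_b\le\frac98\sqrt{\frac Zk}\cdot\Big(2+\frac98\Big)\sqrt{BZ}\le4Z\sqrt{\frac Bk}=\frac Z{4\eta}. \tag{7}$$

**Movement of the target.** Lemma 2 gives $\|Y_b-\phi'(\Theta_b^\circ)\|\le\eta H$. Since $\phi''$ is nondecreasing and $(\phi'')^2\le H\phi'$, we also have $\|\phi'(\Theta_b^\circ)-Y_{b-1}\|\le\sqrt{H\operatorname{tr}Y_{b-1}}/B$. Hence

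$$\sum_{b\ge2}\|y_b-y_{b-1}\|\le\eta HB+\sqrt{HZ}\le\frac54\eta HB+\frac Z\eta. \tag{8}$$

**Combining the bounds.** In the first block, $x_1=x_2=y_1=0$. For $b\ge2$, we have $\|x_{2b}-y_b\|=e_b$ and

$$\|x_{2b-1}-y_b\|\le e_b+\|w_b-w_{b-1}\|\le2e_b+e_{b-1}+\|y_b-y_{b-1}\|.$$

By (7) and (8), the last sum in (4) is at most $2Z/\eta+\frac54\eta HB$. Inserting (6) into (4) cancels the $Z$ terms and leaves

$$\frac{R_T(u)}G\le32\sqrt B\Big(D+\frac{\|u\|^2}D+\sqrt2(\ell+1)\frac{\|u\|_1}{\sqrt k}\Big)+\frac9{64}D\sqrt B.$$

The claim follows from $B\le T$ and $32\sqrt2<46$. ∎

### A.2 Proof of Theorem 2

Write $\Psi=\Psi(\mathcal U)$. Fix $u\in\mathcal U$ and let $u'=\mathcal C_{(T-1)k}(u)$. Taking $s=1$ and $s=T$ in (2) gives $\|u'\|\le\Psi$ and $\|u-u'\|\le\Psi/\sqrt T$. By the Lipschitz property,

$$R_T(u)\le R_T(u')+G\Psi\sqrt T.$$

For $i\ge0$, group together the indices in $((2^i-1)k,(2^{i+1}-1)k]$. A group that contributes to $\|u'\|_1$ has $2^i\le T$ and $2^i<2n/k$. By Cauchy–Schwarz, its contribution is at most

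$$\sqrt{2^ik}\cdot\operatorname{dist}(u,\mathcal A_{(2^i-1)k})\le\sqrt k\,\Psi.$$

Therefore $\|u'\|_1/\sqrt k\le\Psi\lceil\log_2(2n/k)\rceil$. Applying Theorem 1 to $u'$ finishes the proof. ∎

### A.3 Proof of Theorem 3

We use two facts here and in A.6.

First, divide $[T]$ into epochs of length $N$ and give epoch $b$ an independent uniform sign $\xi_b$. Let $b(t)$ be the epoch of round $t$, and put $\Sigma=\sum_t\xi_{b(t)}$. Khintchine's inequality, $\mathbb E|\sum_bc_b\xi_b|\ge(\sum_bc_b^2/2)^{1/2}$, yields

$$\mathbb E|\Sigma|\ge\tfrac12\min\{T,\sqrt{NT}\}. \tag{9}$$

Second, let $v$ have norm one and $\sigma_1(v)=\dots=\sigma_j(v)$. If $\Delta$ has sparsity or rank at most $j/2$, then $|\langle v,\Delta\rangle|\le\|v\|_\infty\|\Delta\|_1\le\|\Delta\|/\sqrt2$. By Pythagoras,

$$|\langle v,\Delta\rangle|\le\operatorname{dist}(\Delta,\mathbb Rv). \tag{10}$$

Now fix $u\in\mathcal U$ and $s\in[T]$. Put $j=(s-1)k$, and assume that $\delta=\operatorname{dist}(u,\mathcal A_j)>0$. We construct random losses, independent of the learner, with $\mathbb E\,R_T(\{0,u\})\ge G\delta\sqrt{sT}/40$. Some fixed realization then has the same property, which proves the theorem.

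**Case $s\le2$.** Use $N=1$ and $f_t(x)=G\xi_t\langle u,x\rangle/\|u\|$. The learner's expected loss is zero. By symmetry of $\Sigma$, the expected regret is $\frac12G\|u\|\,\mathbb E|\Sigma|\ge G\|u\|\sqrt T/4$, which suffices.

**Case $s\ge3$.** Let $W=\lfloor(s-1)/2\rfloor$. Then $s/4\le W\le T$ and $Wk\le j/2$.

Let $M$ multiply the $i$-th largest coordinate of $u$, or its $i$-th left singular vector, by $\sigma_j(u)/\sigma_i(u)$ for $i\le j$. Let it act as the identity on the orthogonal complement. The map $x\mapsto Mx$ does not increase norm, sparsity or rank. Moreover, $\|Mu\|\ge\delta$, and $v=Mu/\|Mu\|$ has $\sigma_1(v)=\dots=\sigma_j(v)$.

By (10), Lemma 3 applies with $q=1$ and

$$\psi(x)=\langle v,Mx\rangle,\qquad p(x)=\operatorname{dist}(Mx,\mathbb Rv).$$

Use epochs of length $N=W$ and the convex $G$-Lipschitz losses

$$f_t(x)=\tfrac G5\big(\xi_{b(t)}\psi(x)+4p(x)\big).$$

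Lemma 3 gives $\sum_tf_t(x_t)\ge\frac G5\sum_t\xi_{b(t)}\psi(x_{t^-})$. The right side has mean zero, because $x_{t^-}$ is independent of $\xi_{b(t)}$.

The comparators $0$ and $u$ have total losses $0$ and $\frac G5\|Mu\|\Sigma$. By (9), the expected regret is at least

$$\tfrac G{10}\,\delta\,\mathbb E|\Sigma|\ge\tfrac G{20}\,\delta\sqrt{WT}\ge\tfrac G{40}\,\delta\sqrt{sT}.\qquad∎$$

### A.4 Proof of Proposition 4

Let $m=16\lceil T^{2/3}\rceil$, and take $T$ large enough that $m/4\le T/2$. Let $u$ equal $1/m$ on the first $m$ coordinates and zero elsewhere. Define $f(x)=\|(x-u)_{[m]}\|$, and run the algorithm on the constant sequence $f$.

If $\mathbb Ef(x_t)>1/(4\sqrt m)$ for all $t\le T/2$, the expected regret against $u$ is $\Omega(T/\sqrt m)=\Omega(T^{2/3})$.

Otherwise, some $t_0\le T/2$ has $\mathbb E\|(x_{t_0}-u)_{[m]}\|_1\le1/4$. Use $f$ up to round $t_0$, the loss $-x^{(n)}$ for the next $m/4$ rounds, and zero afterwards. Here $x^{(n)}$ is the last coordinate.

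During those $m/4$ rounds, at least $3m/4$ of the first $m$ coordinates remain unchanged. Their $\ell_1$ mass is at least $3/4-\|(x_{t_0}-u)_{[m]}\|_1$. Feasibility therefore forces $\mathbb Ex_t^{(n)}\le1/2$. The last unit vector has $f$-value $1/\sqrt m$, so the expected regret against it is at least $m/8-T/\sqrt m\ge T^{2/3}$. ∎

### A.5 Proof of Theorem 5

Condition (1) holds by Lemma 4. For each tuning we verify below that

$$64\|w_b-w_{b-1}\|\le\varepsilon_b\rho. \tag{11}$$

The segment $[w_{b-1},w_b]$ lies in $(1-\varepsilon_b)\mathcal X$. Given (11), Lemma 4 places every decision of block $b$ in $(1-\varepsilon_b)\mathcal X+\varepsilon_b\mathcal X=\mathcal X$. It also gives

$$\|x_t-y_b\|\le\|w_b-w_{b-1}\|+\varepsilon_bD\le2\varepsilon_bD. \tag{12}$$

For $u\in\mathcal X$, nonexpansiveness of the projection yields

$$\langle z_b,y_b-u\rangle\le\frac{\|y_b-u\|^2-\|y_{b+1}-u\|^2}{2\eta_b}+\frac{\eta_b}2\|z_b\|^2. \tag{13}$$

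Finally, note that $2\Lambda\le\kappa L\le3\Lambda$.

**(a)** If $T\le\kappa L$, the learner stays at $0$ and has regret at most $GDT$. Otherwise, $\|w_b-w_{b-1}\|\le\eta LG=\varepsilon\rho/64$, so (11) holds. By (12) and (13),

$$R_T(u)\le\frac{D^2}{2\eta}+\frac{\eta LG^2T}2+2\varepsilon GDT\le35GD\sqrt{\kappa LT}.$$

**(b)** Strong convexity and the Lipschitz bound imply $\mu D\le2G$. Hence $\kappa\le b_0\le257G/(\mu\rho)$. For $b\le b_0$, we have $w_b=0$. For $b>b_0$,

$$\|w_b-w_{b-1}\|\le\frac G{\mu(b-1)}+\frac{b_0D}{b(b-1)}\le\frac{4G}{\mu b}\le\frac{\varepsilon_b\rho}{64}.$$

This proves (11). Since $\|y_b-u\|^2\le\|x_t-u\|^2+2D\|x_t-y_b\|$, every round $t$ of block $b$ satisfies

$$f_t(x_t)-f_t(u)\le\langle g_t,y_b-u\rangle-\frac\mu2\|y_b-u\|^2+3G\|x_t-y_b\|.$$

Let $B=\lceil T/L\rceil$. The last block costs at most $LGD\le2LG^2/\mu$. Over the other blocks, the squared distances telescope with those in (13). Together with (12), this gives

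$$R_T(u)\le\frac{2LG^2}\mu+\frac{LG^2}{2\mu}(1+\ln B)+6GDL\sum_{b\le B}\varepsilon_b.$$

Put $\lambda=1+\ln(1+B/\kappa)$. Then $1+\ln B\le\kappa\lambda$ and $\sum_b\varepsilon_b\le b_0\lambda$. The right side is therefore $O(\kappa LG^2\lambda/\mu)$, and $\lambda=O(\ln(2+T/\Lambda))$. ∎

### A.6 Proof of Theorem 6

Let $q=\lfloor\kappa_0/15\rfloor$, $W=\lfloor(n-1)/(2k)\rfloor$ and $N=qW$. Then $q,W\ge1$ and $\Lambda/120\le N\le\Lambda/30$.

Let $v=(1,\dots,1,0)/\sqrt{n-1}$ and $e=(0,\dots,0,1)$. In the matrix case, use the corresponding diagonal matrices. Put

$$\psi(x)=\langle v,x\rangle,\qquad p(x)=\operatorname{dist}(x,\operatorname{span}\{v,e\}).$$

Zeroing the last coordinate, or the last row and column, is an orthogonal projection. It fixes $v$, sends $e$ to zero, and does not increase sparsity or rank. Applying (10) to the projected element shows that $|\psi|\le p$ on $\mathcal A_{Wk}$. Thus Lemma 3 applies.

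Define

$$\mathcal X=\big\{x:\ |\psi(x)|\le1,\ \ 4q\,p(x)\le1+\langle e,x\rangle\le2\big\}.$$

This set is convex and has diameter between $2$ and $3$. It contains the ball of radius $1/(5q)$ around $0$, so $D/r\le\kappa_0$. It also contains the segment $\{av-e:|a|\le1\}$. We use epochs of length $N$. As before, it suffices to construct random losses.

**(a)** Take independent uniform signs and $f_t(x)=\xi_{b(t)}\psi(x)+1+\langle e,x\rangle$. On $\mathcal X$, this loss is at least $\xi_{b(t)}\psi(x)+4q\,p(x)$. By Lemma 3, the learner's expected total loss is nonnegative. The better of the comparators $\pm v-e$ has total loss $-|\Sigma|$. Inequality (9) and $2\sqrt{120}<22$ give the claim.

**(b)** Draw $\vartheta$ uniformly from $[-1,1]$. Given $\vartheta$, draw independent signs $\xi_b$ with mean $\vartheta$. Let

$$f_t(x)=\tfrac12\|x+e\|^2+\xi_{b(t)}\psi(x)+2(1+\langle e,x\rangle).$$

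These losses are $1$-strongly convex and $6$-Lipschitz on $\mathcal X$.

Put $F_b(a)=a^2/2+\xi_ba$, which is $2$-Lipschitz on $[-1,1]$. On $\mathcal X$ we have $f_t(x)\ge F_{b(t)}(\psi(x))+8q\,p(x)$. Lemma 3 therefore gives

$$\sum_tf_t(x_t)\ge\sum_tF_{b(t)}\big(\psi(x_{t^-})\big).$$

The comparator $-\vartheta v-e$ has loss $F_{b(t)}(-\vartheta)$ in round $t$. Given $\vartheta$, the point $x_{t^-}$ is independent of $\xi_{b(t)}$. Hence

$$\mathbb E\,R_T(\mathcal X)\ge\frac12\sum_t\mathbb E\big(\psi(x_{t^-})+\vartheta\big)^2.$$

In epoch $b$, the number $-\psi(x_{t^-})$ is an estimate of $\vartheta$ from at most $b-1$ signs. Under a uniform prior, the least mean squared error for a Bernoulli parameter from $b-1$ samples is $1/(6(b+1))$. For $\vartheta$ it is four times as large. Summing over the complete epochs,

$$\mathbb E\,R_T(\mathcal X)\ge\sum_{b\le T/N}\frac N{3(b+1)}\ge\frac N6\ln\frac TN\ge\frac\Lambda{720}\ln\frac{30T}\Lambda.\qquad∎$$

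### A.7 Proof of Theorem 7

Each $a_b$ lies in $\mathcal X$, and $64\nu=\varepsilon\rho$. Hence (11) holds and all decisions are feasible. With $\delta_b=\|y_b-a_b\|$, inequality (12) becomes $\|x_t-y_b\|\le2\varepsilon D+\delta_b$.

The gradient estimates are conditionally unbiased, with second moment at most $nG^2/k\le LG^2$. Split $z_b$ into the sum of the true gradients and a martingale. Conditionally on the earlier blocks, this gives $\mathbb E\|z_b\|^2\le4L^2G^2$. Thus $X_b=\eta\|z_b\|$ has conditional mean at most $\nu/2$ and conditional second moment at most $\nu^2/4$.

We have $\delta_1=0$ and $\delta_{b+1}\le(\delta_b+X_b-\nu)_+$. Squaring and taking expectations,

$$\mathbb E\delta_{b+1}^2\le\mathbb E\delta_b^2-\nu\,\mathbb E\delta_b+\tfrac54\nu^2.$$

Summing over the $B=\lceil T/L\rceil\le2T/L$ blocks gives $\sum_b\mathbb E\delta_b\le\frac54\nu B$.

The best comparator $u$ is fixed, because the losses are. Unbiasedness and (13) now yield

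$$\mathbb E\,R_T(u)\le\frac{D^2}{2\eta}+2\eta L^2G^2B+2\varepsilon GDT+\frac54GL\nu B\le131GD\sqrt{\kappa LT}.\qquad∎$$

## Appendix B: Proofs of Supporting Lemmas

### B.1 Proof of Lemma 1

Fix $b\ge2$. Let $\tau_b=\|E_b\|_\infty$ and $F=S_b-\hat S_{b-1}=E_{b-1}+P_b+Q_b$. Then $\tau_b=\sigma_{k+1}(F)$.

Obtain $V_b$ from $F$ by clipping its eigenvalues to $[-\tau_b,\tau_b]$. In the eigenbasis of $F$ we see that

$$\|V_b\|_\infty\le\tau_b,\qquad\|V_b\|^2=\|E_b\|^2+k\tau_b^2,\qquad\langle F,V_b\rangle\ge\|V_b\|^2.$$

It follows that

$$\|E_{b-1}\|^2\ge2\langle E_{b-1},V_b\rangle-\|V_b\|^2\ge\|V_b\|^2-2\langle P_b+Q_b,V_b\rangle.$$

By duality of the norms,

$$\|E_b\|^2+k\tau_b^2\le\|E_{b-1}\|^2+2\tau_b\|P_b\|_1+2\|V_b\|\,\|Q_b\|. \tag{14}$$

Let $A=\max_b\big(\|E_b\|^2+k\sum_{a\le b}\tau_a^2\big)$, where $E_1=0$ and $\tau_1=0$. Then $\|V_b\|^2\le A$ and $k\sum_b\tau_b^2\le A$. Sum (14) up to the index attaining $A$ and apply Cauchy–Schwarz:

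$$A\le2\sqrt{A/k}\,\Big(\sum_b\|P_b\|_1^2\Big)^{1/2}+2\sqrt A\sum_b\|Q_b\|.$$

If $A>0$, divide by $\sqrt A$. Both quantities in the lemma are at most $\sqrt A$. ∎

### B.2 Proof of Lemma 2

Let $(\lambda_i',v_i')$ and $(\lambda_j,v_j)$ be orthonormal eigenpairs of $\Theta'$ and $\Theta$. For any scalar function $f$,

$$v_i'^\top\big(f(\Theta')-f(\Theta)\big)v_j=\big(f(\lambda_i')-f(\lambda_j)\big)\langle v_i',v_j\rangle. \tag{15}$$

Let $M$ be the matrix with entries (15) when $f$ is the identity. Then $\|M\|=\|\Theta'-\Theta\|$. Since $\phi'$ is $H$-Lipschitz, the first claim follows by comparing entries.

Because $0<h'\le h/2$, we have $|h(a)-h(a')|\le\frac12(h(a)+h(a'))|a-a'|$. For $f=h$, the matrix with entries (15) can therefore be written as

$$\tfrac12\big(\operatorname{diag}(h(\lambda'))\,\tilde M+\tilde M\operatorname{diag}(h(\lambda))\big),\qquad|\tilde M_{ij}|\le|M_{ij}|.$$

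The second claim follows from $\|XY\|_1\le\|X\|\,\|Y\|$ and the orthogonal invariance of the nuclear norm. ∎

### B.3 Proof of Lemma 3

Consider the chain $t^-,t^-+W,\dots,t$. By (1), the decisions at consecutive times $a$ and $a+W$ in this chain differ by an element of $\mathcal A_{Wk}$. Hence

$$|\psi(x_{a+W})-\psi(x_a)|\le p(x_{a+W})+p(x_a).$$

So $|\psi(x_t)-\psi(x_{t^-})|$ is at most twice the sum of $p(x_a)$ over the chain.

A round $a\ge1$ lies in at most $q$ chains that end in its own epoch, at most $q$ that end in the next epoch, and no others. Rounds $a\le0$ contribute $p(0)=0$. Summing over $t$ proves the claim. ∎

### B.4 Proof of Lemma 4

For matrices, take $d_i=\mathcal C_{ik}(\Delta)$ and $\theta_i=0$. Then $\|d_i\|_{\mathcal X}\le\|\Delta\|/r$, and the other two properties are immediate.

For vectors, we use three standard facts (Ledoux & Talagrand, 1991). They hold in any normed space, for independent uniform signs $\xi_i$, fixed vectors $c_i$ and scalars $\alpha_i$.

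- *Symmetrization:* $\mathbb E\|\sum_i(X_i-\mathbb EX_i)\|\le2\,\mathbb E\|\sum_i\xi_iX_i\|$ for independent $X_i$. This also holds with a supremum over a parameter inside both expectations.
- *Lévy's inequality:* $\mathbb E\max_j\|\sum_{i\le j}\xi_ic_i\|\le2\,\mathbb E\|\sum_i\xi_ic_i\|$.
- *Contraction:* $\mathbb E\|\sum_i\xi_i\alpha_ic_i\|\le\max_i|\alpha_i|\cdot\mathbb E\|\sum_i\xi_ic_i\|$.

Number the coordinates so that $|\Delta_1|\ge|\Delta_2|\ge\cdots$. For $j\ge0$, let $I_j=\{i:n16^{-j-1}<i\le n16^{-j}\}$. For $i\in I_j$,

$$|\Delta_i|\le\frac{\|\Delta\|}{\sqrt i}\le\frac{4^{j+1}\|\Delta\|}{\sqrt n}.$$

Draw independent $U_i$ uniformly from $(0,1)$. For $\theta\in[0,1]$ and $i\in I_j$, define

$$d(\theta)_i=8^{-j}\Delta_i\,\lfloor8^j\theta+U_i\rfloor.$$

This path runs from $0$ to $\Delta$ and is monotone in each coordinate, so $\|\Delta-d(\theta)\|\le\|\Delta\|$. It has at most $\sum_j8^j|I_j|\le2n$ jumps. Almost surely, each jump changes a single coordinate. Taking $k$ consecutive jumps per round gives points $d_i=d(\theta_i)$ that reach $\Delta$ within $L$ rounds.

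It remains to bound the deviation from the segment. Let $\alpha$ be the fractional part of $8^j\theta$. For $i\in I_j$, the $i$-th coordinate of $d(\theta)-\theta\Delta$ is

$$8^{-j}\Delta_i\big(\mathbf 1\{U_i\ge1-\alpha\}-\alpha\big),$$

which has mean zero. Apply symmetrization with the supremum over $\alpha$. Given the $U_i$, that supremum is a maximum of partial sums in a fixed order, so Lévy's inequality applies. Contraction then gives

$$\mathbb E\sup_\theta\big\|(d(\theta)-\theta\Delta)_{I_j}\big\|_{\mathcal X}\le4\cdot8^{-j}\cdot\frac{4^{j+1}\|\Delta\|}{\sqrt n}\,\mathbb E\|\xi\|_{\mathcal X}=\frac{16\cdot2^{-j}\|\Delta\|}\rho.$$

The sum over $j$ is at most $32\|\Delta\|/\rho$. By Markov's inequality, $\sup_\theta\|d(\theta)-\theta\Delta\|_{\mathcal X}\le64\|\Delta\|/\rho$ with probability at least $1/2$. ∎
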